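\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Hamilton-Jacobi equations with fading noise]{Loss of memory for Hamilton-Jacobi equations with fading non-degenerate noise and applications to a Kuramoto type model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Hamilton-Jacobi equations on a closed manifold driven by independent bounded random potentials, with amplitude $\eps_n$ on the $n$-th unit time interval. The Hamiltonian has superlinear power growth, with a matching local bound on its time derivative. It need not be convex, nor periodic in time. Assuming that the law of the potentials charges small perturbations in every direction, we prove that almost surely all solutions merge, up to constants, as soon as $\sum\eps_n^2=\infty$. This condition is optimal. Consider a time-periodic Tonelli Hamiltonian of this class whose Aubry set is a finite union of hyperbolic periodic orbits, other than a single orbit of period one, and centered noise with $\eps_n\to0$. Then solutions have a periodic limit if and only if $\sum\eps_n^2<\infty$, and in that case the limit depends on the initial datum with positive probability. The proof rests on a general principle: independent non-expansive maps of a Banach space into a fixed compact set which forget their argument in law also forget it pathwise. Finally, we apply the results to a Kuramoto type model.
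\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to determine how much random forcing is needed to make a Hamilton-Jacobi equation forget its initial datum, when nothing is assumed about the dynamics of the unforced system. We are mainly interested in a forcing which fades as time tends to infinity, so that a periodic system is turned into an asymptotically periodic one.

Let $M$ be a closed connected Riemannian manifold. For an autonomous Tonelli Hamiltonian on $T^*M$ with zero critical value, every orbit of the Lax-Oleinik semigroup converges to a weak KAM solution \cite{Fa}. In general this limit depends on the initial datum. Convergence can fail for time-periodic Hamiltonians \cite{FM,Ch2} and for non-convex ones \cite{BS}.

Danesi, Mendico, Tao and Wang \cite{DMTW} studied the periodic limit of the normalized Lax-Oleinik operators for a Lagrangian which approaches a periodic one exponentially fast. They assume that the Aubry set of the limit is one hyperbolic periodic orbit. When this orbit has period one, the limit equation forgets the initial datum by itself. If instead the limit equation has memory, a perturbation which is integrable in time cannot remove it, since it hardly moves the solutions started at a late time. This leads to the question of what slower perturbations do.

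We consider the equation
\begin{equation}\label{HJ}
\partial_tu+H(t,x,d_xu)=W(t,x),\qquad x\in M,
\end{equation}
under the following hypothesis, which involves neither convexity nor periodicity.

\begin{assumption}\label{assH}
The Hamiltonian $H:\R\times T^*M\to\R$ is of class $C^1$, and there are $q>1$ and $A\ge1$ such that
\[
A^{-1}|p|^q-A\le H(t,x,p)\le A|p|^q+A .
\]
Moreover, $|\partial_tH|/(1+|p|^q)$ is bounded on each bounded time interval.
\end{assumption}

Fix $B>0$. Let $\mathcal V$ be the set of $B$-Lipschitz functions $V:[0,1]\times M\to[-B,B]$ vanishing at $t=0$ and $t=1$, with the uniform topology. Let $(\xi_n)_{n\in\Z}$ be independent with a common law $\mu$ on $\mathcal V$, and let $\eps_n\in[0,1]$ be deterministic. The forcing is
\begin{equation}\label{forcing}
W(t,x)=\eps_n\,\xi_n(t-n,x),\qquad t\in[n,n+1].
\end{equation}
We write $\osc f=\sup f-\inf f$ and $|\phi|_1=\int_0^1\osc\phi(t,\cdot)\,dt$.

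\begin{assumption}\label{assN}
For every $\phi\in C([0,1]\times M)$ and $\eta>0$ there is $\lambda\in(0,\eta]$ such that
$\mu\{V:\ |V-\lambda\phi|_1<\lambda\eta\}>0$.
\end{assumption}

This is a condition on the support of $\mu$ only. For example, take smooth functions $e_k$ with compact support in $(0,1)\times M$ whose span is dense for $|\cdot|_1$. Take $b_k>0$ with $\sum b_k\|e_k\|_{C^k}<\infty$, and independent symmetric random variables $\omega_k$ with support $[-1,1]$. Then
\begin{equation}\label{series}
\xi=\sum_{k\ge1}b_k\,\omega_k\,e_k
\end{equation}
satisfies Assumption \ref{assN}, since its support contains a small multiple of each finite combination of the $e_k$. With this choice, if $H$ is periodic and $\eps_n\to0$, then $H-W$ is asymptotically periodic in every $C^k$ norm.

Let $T_{s,t}$ be the solution operator of \eqref{HJ}, and let $\mathcal T_{s,t}\varphi=T_{s,t}\varphi-\min T_{s,t}\varphi$ be its normalization, as in \cite{DMTW}. Set
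\[
D_{s,t}=\sup_{\varphi,\psi\in C(M)}\osc\,(T_{s,t}\varphi-T_{s,t}\psi),
\qquad
S_{m,n}=\sum_{k=m}^{n-1}\eps_k^2 .
\]
Note that $\|\mathcal T_{s,t}\varphi-\mathcal T_{s,t}\psi\|_\infty\le D_{s,t}$ for all $\varphi$ and $\psi$.

\medskip

Our main result reads as follows.

\begin{theorem}\label{main}
Under Assumptions \ref{assH} and \ref{assN} the following hold.
\begin{itemize}
\item[($i$)] For every $\delta>0$ there is $c>0$, depending only on $\delta$, $M$, $A$, $q$, $B$ and $\mu$, such that for all integers $m<n$
\[
\PP(D_{m,n}>\delta)\le 2\exp(-c\,S_{m,n}).
\]
\item[($ii$)] If $\sum_{n\ge0}\eps_n^2=\infty$, then almost surely $\lim_{t\to\infty}D_{s,t}=0$ for every $s$.
\item[($iii$)] If $\sum_{n<0}\eps_n^2=\infty$, then almost surely \eqref{HJ} has a viscosity solution on $\R\times M$, unique up to an additive constant.
\end{itemize}
\end{theorem}

The second result shows that the sum of squares is the exact threshold. It also decides when the periodic limit exists.

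\begin{theorem}\label{sharp}
In addition to Assumptions \ref{assH} and \ref{assN}, suppose that $\EE\xi_n=0$ and that $H$ is a smooth $1$-periodic Tonelli Hamiltonian with zero critical value. Suppose that its Aubry set is a finite union of hyperbolic periodic orbits, with a common integer period $P$, and is not a single orbit of period one. Then the following hold.
\begin{itemize}
\item[($i$)] There are $b,C>0$, independent of the amplitudes, such that $\PP(D_{m,n}\ge b)\ge1-CS_{m,n}$ for all $m<n$.
\item[($ii$)] If $\sum_{n\ge0}\eps_n^2<\infty$, then almost surely for every $\varphi\in C(M)$ there is a $P$-periodic solution $U_\varphi$ of the unforced equation such that
\[
\lim_{t\to\infty}\|T_{0,t}\varphi-U_\varphi(t,\cdot)\|_\infty=0 .
\]
With positive probability, $U_\varphi-U_\psi$ is non-constant for some $\varphi,\psi$.
\item[($iii$)] If $\sum_{n\ge0}\eps_n^2=\infty$ and $\eps_n\to0$ as $n\to+\infty$, then almost surely there are no $\varphi\in C(M)$ and no integer $Q\ge1$ for which $\mathcal T_{0,nQ}\varphi$ converges as $n\to\infty$.
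\end{itemize}
\end{theorem}

Thus, for $\eps_n=(1+|n|)^{-\alpha}$, the critical exponent is $\alpha=1/2$, and memory is lost at the critical value. For a constant amplitude $\eps$, the mean time needed to reach a given accuracy is $O(\eps^{-2})$, uniformly over all Hamiltonians with given $A$ and $q$, and this order is attained. The threshold is optimal as a condition valid for every $H$. A particular Hamiltonian may need less noise, or none.

The proof of Theorem \ref{main} has two parts. First, biasing the law of $\xi_n$ by an amount $\theta\eps_n$ pulls one solution toward another at rate $\theta\eps_n^2$, at an entropy cost of order $\theta^2\eps_n^2$. When $S_{m,n}$ is large, the total pull can be large and the total cost small. So the initial datum is forgotten \emph{in law}.

This compares solutions driven by different realizations of the noise, and it is the second part which treats the same realization. Consider the set of all states reachable from a remote time. By forgetting in law, the distance from a solution to the farthest point of this set is essentially the same for all solutions. But a solution restarted from a barycenter of the set is strictly more central than an endpoint of a diameter. Hence the set must be small. This argument gives a general result on random non-expansive maps, Theorem \ref{abstract}.

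For stationary forcing, statements such as ($iii$) of Theorem \ref{main} are known as the ``one force, one solution'' principle. It was proved for the Burgers equation on the circle by E, Khanin, Mazel and Sinai \cite{EKMS}, and in higher dimension by Iturriaga and Khanin \cite{IK}. Iturriaga, Khanin and Zhang \cite{IKZ} obtained exponential convergence for the randomly kicked quadratic Hamiltonian. Dirr and Souganidis \cite{DS} treated more general Hamiltonians, relying on the attraction properties of the unforced equation.

In these works the forcing does not fade, so one can wait for a favorable stretch of noise. Theorem \ref{main} needs no stationarity, no convexity and no information on the unforced dynamics, and it gives the sharp dependence on the amplitudes. On the other hand, our noise has infinitely many modes, while finitely many suffice in \cite{IKZ}, and we give no explicit dependence of $c$ on $\delta$.

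The first part of the proof is a form of asymptotic coupling \cite{Ha,Ma}, and square summability enters it as in Kakutani's theorem \cite{Ka}. The same threshold is familiar for Schr\"odinger operators with decaying random potentials \cite{KLS}. The geometric fact used in the second part is the normal structure of compact convex sets \cite{BM,DeM}. The passage from mixing to synchronization is known for order-preserving systems \cite{CSc,FGS}, but the order of $C(M)$ does not descend to functions modulo constants.

Lastly, we consider the second-order oscillators
\[
\ddot\theta_i=\Omega_i+\sum_{j=1}^Na_{ij}(t)\sin(\theta_j-\theta_i)
\]
studied in \cite{DMTW}. In a suitable moving frame, Theorem \ref{main} applies to all natural frequencies and all bounded symmetric $C^1$ couplings. The transition at $\alpha=1/2$ already occurs for three identical oscillators (Theorem \ref{kur}).

\subsection*{Organization of the paper}
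Section \ref{sec:prelim} collects the facts we need on viscosity solutions and weak KAM theory. Section \ref{sec:abstract} contains the result on random non-expansive maps. Theorems \ref{main} and \ref{sharp} are proved in Sections \ref{sec:main} and \ref{sec:sharp}, and Section \ref{sec:kur} deals with the oscillators.

\section{On viscosity solutions and weak KAM theory}\label{sec:prelim}

Throughout, $H$ satisfies Assumption \ref{assH}, and $u(t)$ stands for $u(t,\cdot)$. We refer to \cite{Ba} for viscosity solutions.

\subsection{Comparison and compactness}

Let $W$ be any Lipschitz potential. A Lipschitz datum $\varphi$ gives a solution of \eqref{HJ} which is Lipschitz on bounded time intervals. We recall the reason. Start at time $0$, fix a bounded time interval, and add a constant so that $G=H-W\ge1$. Then $|\partial_tG|\le CG$. The solution of $\partial_tu+\min\{G,R\}=0$ is non-increasing in time and satisfies $u(h)\ge\varphi-C_\varphi h$. If $e^{C\tau(t)}=e^{Ct}+e^{Ch}-1$, then $u(\tau(t))+C_\varphi h$ is a supersolution. Comparison gives $|\partial_tu|\le C_\varphi e^{Ct}$. So the truncation is inactive for large $R$, and coercivity bounds $d_xu$.

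Comparison holds whenever one of the two functions is Lipschitz. By approximation, $T_{s,t}$ is therefore well defined on $C(M)$. It commutes with the addition of constants.

\begin{lemma}\label{comparison}
Let $u_1,u_2$ solve \eqref{HJ} on $[s,t]$ with Lipschitz potentials $W_1,W_2$. Then for every $\kappa\ge0$
\begin{multline*}
\osc(u_1-u_2)(t)\le e^{-\kappa(t-s)}\osc(u_1-u_2)(s)\\
+\int_s^t\osc\big(W_1-W_2+\kappa(u_1-u_2)\big)(\tau)\,d\tau .
\end{multline*}
\end{lemma}

\begin{proof}
We may assume that the data are Lipschitz. The function $u_i$ solves $\partial_tu+\kappa u+H=f_i$, where $f_i=W_i+\kappa u_i$. Define $y$ by
\[
y'+\kappa y=\max_M(f_1-f_2),\qquad y(s)=\max_M(u_1-u_2)(s).
\]
Then $u_2+y$ is a supersolution of the equation for $u_1$, so $u_1-u_2\le y$. Exchange the indices and add the two bounds.
\end{proof}

Taking $\kappa=0$, we see that $T_{s,t}$ is non-expansive on the separable Banach space $C(M)/\R$ with the norm $\osc$. In particular,
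\begin{equation}\label{mono}
D_{s,t}\le D_{s',t'}\qquad\text{whenever }[s',t']\subset[s,t].
\end{equation}

We use the interior H\"older estimate of Cannarsa and Cardaliaguet \cite{CC}, see also \cite{CS}. It states that a bounded continuous viscosity solution of a first order equation whose Hamiltonian satisfies the two-sided growth bound of Assumption \ref{assH} is locally H\"older continuous in $(t,x)$. The exponent and the constant depend only on the growth constants, the dimension, the bound on the solution and the distance to the boundary of the domain.

\begin{lemma}\label{compact}
There are a compact set $K\subset C(M)/\R$ and a set $\mathcal P\subset C([0,1]\times M)$, totally bounded for $|\cdot|_1$, which depend only on $M,A,q,B$ and have the following properties for every $s\in\R$.
\begin{itemize}
\item[($i$)] If $|W|\le B$, then $T_{s,s+1}$ takes its values in $K$.
\item[($ii$)] If $u,v$ solve \eqref{HJ} with $W=0$, and $u(s),v(s)\in K$, then $(u-v)(s+\cdot,\cdot)\in\mathcal P$.
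\end{itemize}
\end{lemma}

\begin{proof}
Compare with functions of time only, and with the Hopf-Lax solution for $A^{-1}|p|^q-A-B$. This gives
\[
-(A+B)t\le T_{s,s+t}\varphi-\min\varphi\le Ct^{-1/(q-1)}+(A+B)t .
\]
Apply the H\"older estimate in finitely many charts. For each $\tau>0$, the functions $T_{s,s+t}\varphi-\min\varphi$ are then bounded and equicontinuous on $[\tau,1]\times M$, uniformly in $H,W,s,\varphi$. This proves ($i$). It also proves ($ii$), since by non-expansiveness the interval $[0,\tau]$ contributes at most $\tau\diam K$ to $|u-v|_1$.
\end{proof}

\subsection{Time-periodic Tonelli Hamiltonians}\label{sec:wkam}

This subsection is not used for Theorem \ref{main}. Let $H$ also be smooth and $1$-periodic in time, with $\partial_p^2H>0$, and let $L$ be its Lagrangian. The flow is complete by the bound on $\partial_tH$. The solution operator is given by the Lax-Oleinik formula
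\[
T_{s,t}\varphi(x)=\min_{\gamma(t)=x}\Big\{\varphi(\gamma(s))+\int_s^t\big(L(\tau,\gamma,\dot\gamma)+W(\tau,\gamma)\big)d\tau\Big\},
\]
where $\gamma$ is absolutely continuous. We write $\overline T_{s,t}$ for the operator with $W=0$, and $c(L)$ for the critical value. We use three known facts.

\begin{itemize}
\item[(W1)] There is a Lipschitz function $w$, $1$-periodic in time, whose increment along any curve is at most the action of $L+c(L)$. The Aubry set is a non-empty compact invariant graph, and each periodic orbit in it has mean action $-c(L)$. See \cite{CIS}.
\item[(W2)] If $L$ has finitely many static classes and $L_k\to L$ are periodic Tonelli Lagrangians, then every neighborhood of the Aubry set of $L$ contains that of $L_k$ for large $k$ \cite{Be}. We need this only for $L_k=L-a_k\chi$, with $\chi$ a smooth potential and $a_k\to0$.
\item[(W3)] If $c(L)=0$ and all orbits of the Aubry set are $P$-periodic, then each $\overline T_{s,t}\varphi$ is uniformly asymptotic, as $t\to\infty$, to a $P$-periodic solution. This follows from \cite[Corollary 1.8]{Ch} and non-expansiveness. See also \cite{SM}.
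\end{itemize}

\section{Synchronization of random non-expansive maps}\label{sec:abstract}

In this section $E$ is any separable Banach space, $K\subset E$ is compact and $\Delta=\diam K$. A random non-expansive map $F:E\to K$ is called \emph{$\eta$-mixing} if
\[
|\EE g(F(x))-\EE g(F(y))|\le\eta
\]
for all $x,y\in E$ and all $1$-Lipschitz $g:E\to\R$. All suprema and infima below can be taken over countable sets, so they are measurable.

\begin{theorem}\label{abstract}
For every $\delta>0$ there are $\eta>0$ and an integer $J$, depending only on $K$ and $\delta$, with the following property. If $F_1,\dots,F_J:E\to K$ are independent, non-expansive and $\eta$-mixing, then
\[
\EE\,\diam\big(F_J\circ\dots\circ F_1(E)\big)\le\delta .
\]
\end{theorem}

The maps need not have the same law. The convexity of the domain is essential: uniform random rotations of a circle are $0$-mixing and preserve all distances.

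\subsection{Preliminary lemmas}

For a non-empty compact set $X\subset K$ put
\[
R(x,X)=\max_{y\in X}\|x-y\|,\qquad \rad X=\inf_{x\in E}R(x,X).
\]
Let $\nu(\sigma)$ be the largest cardinality of a subset of $K$ whose mutual distances all exceed $\sigma$. Every subset of $K$ contains a $\sigma$-net with at most $\nu(\sigma)$ points. We denote the Hausdorff distance by $d_H$. The first lemma is a quantitative form of the argument in \cite{DeM}.

\begin{lemma}\label{normal}
For every $\sigma>0$ we have $\diam X\le\sigma+\nu(\sigma)\,(\diam X-\rad X)$.
\end{lemma}

\begin{proof}
Let $x$ be the barycenter of a $\sigma$-net of $X$ with $k\le\nu(\sigma)$ points. Each $y\in X$ is within $\sigma$ of one of these points and within $\diam X$ of the others. Hence $k\rad X\le kR(x,X)\le(k-1)\diam X+\sigma$. Rearrange and use $\rad X\le\diam X$.
\end{proof}

\begin{lemma}\label{chain}
For every $\eta>0$ there is an integer $Q\ge1$ such that every chain of non-empty compact sets $X_0\subset\dots\subset X_Q\subset K$ satisfies $\sum_{h=1}^Qd_H(X_{h-1},X_h)\le Q\eta$.
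\end{lemma}

\begin{proof}
For each term larger than $\eta/2$, pick a point of $X_h$ at distance larger than $\eta/2$ from $X_{h-1}$. These points have mutual distances larger than $\eta/2$. So the sum is at most $Q\eta/2+\Delta\,\nu(\eta/2)$, and it suffices to take $Q$ large.
\end{proof}

\subsection{Proof of Theorem \ref{abstract}}

Set
\[
\sigma=\frac\delta4,\qquad \nu_1=\nu(\sigma),\qquad \nu_2=\nu(\sigma/\nu_1),\qquad \eta=\frac{\delta}{8\nu_1\nu_2},
\]
and take $Q$ from Lemma \ref{chain}. Define $\ell_0=1$ and $\ell_{s+1}=(Q+1)(\ell_s+1)$. Let $J=\ell_{s_*}$, where $s_*$ is an integer larger than $\Delta/\eta$. For $0\le i<j\le J$ write
\[
F_{i,j}=F_j\circ\dots\circ F_{i+1},\qquad K_{i,j}=\overline{F_{i,j}(E)},\qquad r_{i,j}=\EE\rad K_{i,j}.
\]
For $i<j<l$ we have $K_{i,l}=F_{j,l}(K_{i,j})\subset K_{j,l}$.

\medskip
\fbox{{\bf Step 1.}} We find indices $i<j<k<l$, with $k=j+1$, such that
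\begin{equation}\label{good}
\EE\,d_H(K_{i,l},K_{k,l})\le\eta,\qquad r_{i,j}\le r_{k,l}+\eta .
\end{equation}
Consider a pair $m<l$ with $l-m=\ell_{s+1}$. Apply Lemma \ref{chain} to the sets $K_{m+h(\ell_s+1),\,l}$, $0\le h\le Q$, and take expectations. We obtain $i\ge m$ and $k=i+\ell_s+1<l$ satisfying the first inequality in \eqref{good}. Put $j=k-1$. If the second inequality fails, then
\[
r_{i,j}>r_{k,l}+\eta\ge r_{m,l}+\eta,\qquad j-i=\ell_s,
\]
and we repeat the construction with $(i,j)$ in place of $(m,l)$. Starting from $(0,J)$, there cannot be $s_*$ consecutive failures, because all radii lie in $[0,\Delta]$.

\medskip
\fbox{{\bf Step 2.}} We show that every starting point at time $j$ is sent, on average, to an almost central point of $K_{k,l}$. Let
\[
\rho(x)=\EE\,R(F_{j,l}(x),K_{k,l}),\qquad Y=d_H(K_{i,l},K_{k,l}).
\]
The function $g(y)=\EE\,R(F_{k,l}(y),K_{k,l})$ is $1$-Lipschitz, and $\rho(x)=\EE g(F_k(x))$ by independence. Since $F_k$ is $\eta$-mixing, $\sup\rho\le\inf\rho+\eta$.

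By non-expansiveness, for every $x\in E$,
\[
R(F_{j,l}(x),K_{k,l})\le R(F_{j,l}(x),K_{i,l})+Y\le R(x,K_{i,j})+Y .
\]
The left-hand side is independent of the $\sigma$-field $\mathcal F$ generated by $F_1,\dots,F_j$, while $K_{i,j}$ is $\mathcal F$-measurable. Hence almost surely
\[
\inf\rho\le\rho(x)\le R(x,K_{i,j})+\EE[Y\,|\,\mathcal F].
\]
Take the infimum over a countable dense set of points $x$, and then the expectation. This gives $\inf\rho\le r_{i,j}+\EE Y$. By \eqref{good},
\begin{equation}\label{central}
\rho(x)\le r_{k,l}+3\eta\qquad\text{for every }x\in E .
\end{equation}

\medskip
\fbox{{\bf Step 3.}} Let $\mathcal N$ be a deterministic $(\sigma/\nu_1)$-net of $K$ with at most $\nu_2$ points. Let $z$ be an endpoint of a diameter of $K_{k,l}$. Since $K_{i,l}\subset F_{j,l}(K)$, there is $x\in\mathcal N$ with $\|F_{j,l}(x)-z\|\le Y+\sigma/\nu_1$. Therefore
\[
\diam K_{k,l}-\rad K_{k,l}\le Y+\frac\sigma{\nu_1}+\sum_{x\in\mathcal N}\big(R(F_{j,l}(x),K_{k,l})-\rad K_{k,l}\big),
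\]
because all terms of the sum are non-negative. By \eqref{central}, each of them has expectation at most $3\eta$. Lemma \ref{normal} now yields
\[
\EE\diam K_{k,l}\le\sigma+\nu_1\Big(\eta+\frac\sigma{\nu_1}+3\nu_2\eta\Big)\le\delta .
\]
Finally, $\diam K_{0,J}\le\diam K_{k,l}$. \qed

\medskip

We record what the theorem says in the stationary case.

\begin{corollary}\label{stationary}
Let $F_1,F_2,\dots:E\to K$ be independent and identically distributed non-expansive maps. Then $\diam(F_n\circ\dots\circ F_1(E))\to0$ almost surely if and only if the associated Markov chain has a unique stationary measure.
\end{corollary}

\begin{proof}
The condition is clearly necessary. Conversely, let $G^{(n)}$ be the composition of a random number of the maps, chosen independently and uniformly in $\{1,\dots,n\}$. For any points $x_n$, every weak limit of the laws of $G^{(n)}(x_n)$ is stationary. By uniqueness and the compactness of $K$, for each $\eta>0$ the map $G^{(n)}$ is $\eta$-mixing when $n$ is large. Apply Theorem \ref{abstract} to $J$ successive compositions of this kind. The non-increasing sequence of diameters then has a limit with expectation at most $\delta$, for every $\delta>0$.
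\end{proof}

In particular, for a $1$-periodic $H$, a constant amplitude and \emph{any} law $\mu$ on $\mathcal V$, uniqueness of the stationary measure of \eqref{HJ} on $C(M)/\R$ already implies $D_{0,t}\to0$ almost surely.

\section{Proof of Theorem \ref{main}}\label{sec:main}

From now on $E=C(M)/\R$, the sets $K$ and $\mathcal P$ are those of Lemma \ref{compact}, and $\Delta=\diam K$.

\subsection{Loss of memory in law}

\begin{proposition}\label{mixing}
For every $\eta_0>0$ there is $S_0$, depending only on $\eta_0,M,A,q,B,\mu$, such that $T_{m,n}$ is $\eta_0$-mixing whenever $S_{m,n}\ge S_0$.
\end{proposition}

\begin{proof}
By conditioning on $\xi_m$ and increasing $S_0$ by one, it suffices to consider two data $\varphi,\psi\in K$. Write $S=S_{m,n}\ge1$ and fix $\eta\in(0,1)$.

\medskip
\fbox{{\bf Step 1.}} We construct pairs of potentials which bring two solutions closer. Choose finitely many continuous functions $\phi_a$ such that every element of $\mathcal P$ is at $|\cdot|_1$-distance less than $\eta$ from one of them. By Assumption \ref{assN} there are $\lambda_a\in(0,\eta]$ such that the sets
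\[
\mathcal G_a=\{V:|V|_1<\lambda_a\eta\},\qquad \mathcal G_a'=\{V:|V-\lambda_a\phi_a|_1<\lambda_a\eta\}
\]
have positive measure. For $\mathcal G_a$, use the assumption with $\phi=0$ and a smaller $\eta$. Let $p_*>0$ be the least of these measures, and let $\lambda_*=\min_a\lambda_a$.

Given $u_k,v_k\in K$ at time $k$, let $\phi\in\mathcal P$ be the difference of their unforced evolutions on $[k,k+1]$. Let $a$ be the first index with $|\phi-\phi_a|_1<\eta$. Take $V\in\mathcal G_a$ and $V'\in\mathcal G'_a$. Let $u$ and $v$ start from $u_k$ and $v_k$ with potentials $\eps_kV$ and $\eps_kV'$, time being shifted to $[0,1]$. Lemma \ref{comparison} with $\kappa=0$ gives $|\phi|_1\le\Delta$ and
\[
|u-v-\phi|_1\le|V|_1+|V'|_1\le(\Delta+3)\eta .
\]
Now put $\kappa=\eps_k\lambda_a\le1$ and write
\begin{multline*}
\eps_kV-\eps_kV'+\kappa(u-v)\\
=\eps_kV-\eps_k(V'-\lambda_a\phi_a)+\kappa(\phi-\phi_a)+\kappa(u-v-\phi).
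\end{multline*}
The seminorm $|\cdot|_1$ of this function is at most $C_1\kappa\eta$, where $C_1=\Delta+6$. Let $u_{k+1},v_{k+1}$ be the final states. By Lemma \ref{comparison} and $e^{-\kappa}\le1-\kappa/2$,
\[
\osc(u_{k+1}-v_{k+1})\le(1-\kappa/2)\osc(u_k-v_k)+C_1\kappa\eta .
\]
In terms of $X_k=\big(\osc(u_k-v_k)-2C_1\eta\big)^+$, this implies
\begin{equation}\label{pull}
X_{k+1}\le(1-\lambda_*\eps_k/2)\,X_k .
\end{equation}

\medskip
\fbox{{\bf Step 2.}} We use these pairs with small probability. Let $\theta=S^{-2/3}$, $u_m=\varphi$ and $v_m=\psi$. Given the past at time $k$, choose potentials $V_k,V_k'$ as follows.
\begin{itemize}
\item With probability $1-\theta\eps_k$, take $V_k=V'_k$ with law $\mu$.
\item With probability $\theta\eps_k$, take them independent, with laws $\mu(\cdot\,|\,\mathcal G_a)$ and $\mu(\cdot\,|\,\mathcal G'_a)$, where $a$ is the index from Step 1.
\end{itemize}
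Evolve $u_k$ with $\eps_kV_k$ and $v_k$ with $\eps_kV'_k$. In the first case $X_{k+1}\le X_k$, and in the second case \eqref{pull} holds. Hence $\EE X_{k+1}\le(1-\theta\lambda_*\eps_k^2/2)\,\EE X_k$, and
\begin{equation}\label{close}
\EE\osc(u_n-v_n)\le2C_1\eta+\Delta\exp(-\lambda_*S^{1/3}/2).
\end{equation}

\medskip
\fbox{{\bf Step 3.}} Conditionally on the whole past, $V_k$ has a density with respect to $\mu$ which differs from $1$ by at most $\theta\eps_k/p_*$. By averaging, the same is true conditionally on $V_m,\dots,V_{k-1}$ alone. The relative entropy of such a density is at most $(\theta\eps_k/p_*)^2$. By the chain rule and Pinsker's inequality, the total variation distance between the laws of $(V_k)_{m\le k<n}$ and $(\xi_k)_{m\le k<n}$ is at most $\theta\sqrt S/p_*=S^{-1/6}/p_*$. The same holds for $(V'_k)$.

A $1$-Lipschitz function $g$ has oscillation at most $\Delta$ on $K$. Together with \eqref{close}, this gives
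\[
|\EE g(T_{m,n}\varphi)-\EE g(T_{m,n}\psi)|\le2C_1\eta+\Delta e^{-\lambda_*S^{1/3}/2}+\frac{2\Delta}{p_*}S^{-1/6}.
\]
Choose first $\eta$ small and then $S$ large.
\end{proof}

\subsection{Pathwise loss of memory}

\noindent{\it Proof of ($i$) in Theorem \ref{main}.}
Take $\eta$ and $J$ from Theorem \ref{abstract}, with $\delta/2$ in place of $\delta$. Take $S_0$ from Proposition \ref{mixing}, with $\eta_0=\eta$. Starting at $m$, cut $[m,n]$ into consecutive blocks on each of which the sum of the $\eps_k^2$ lies in $[S_0,S_0+1]$, leaving a remainder. Collect the blocks into consecutive groups of $J$. There are at least
\[
h=\Big\lfloor\frac{S_{m,n}}{J(S_0+1)}\Big\rfloor
\]
complete groups. The solution operators of the blocks are independent, non-expansive, $K$-valued and $\eta$-mixing. By Theorem \ref{abstract} and Markov's inequality, $\PP(D_{m',n'}>\delta)\le1/2$ for each group $[m',n']$. By \eqref{mono} and independence, $\PP(D_{m,n}>\delta)\le2^{-h}$. This proves ($i$), with $c=\log2/(J(S_0+1))$. \qed

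\medskip

\noindent{\it Proof of ($ii$) and ($iii$) in Theorem \ref{main}.}
In case ($ii$), for each integer $m$ the monotone sequence $D_{m,n}$ tends to zero in probability, hence almost surely. Real times follow from \eqref{mono}.

In case ($iii$), we obtain in the same way that almost surely $D_{m,n}\to0$ as $m\to-\infty$, for every $n$. The nested compact sets $\overline{T_{m,n}(E)}$ then intersect in a single point $u_n$, and $T_{n,n+1}u_n=u_{n+1}$ in $E$. Adjusting the constants gives a solution on $\R\times M$. Any other such solution has the class $u_n$ at time $n$, for every $n$. Since $T_{s,t}$ commutes with constants, the two solutions differ by a single constant. \qed

\medskip

For a given $\delta$, only finitely many directions $\phi_a$ were used. So for that $\delta$, part ($i$) also holds for any sufficiently long truncation of the series \eqref{series}.

\section{Proof of Theorem \ref{sharp}}\label{sec:sharp}

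We work under the hypotheses of Theorem \ref{sharp}, with the notation of Subsection \ref{sec:wkam}. Let $\gamma_1,\dots,\gamma_r:\R\to M$ be the curves of the Aubry set, one for each point of its section at time zero. They are $P$-periodic, they are pairwise distinct at every time, and $r\ge2$. Put $d_{\mathcal A}(t,x)=\min_id(x,\gamma_i(t))$. The \emph{$\rho$-tube} of $\gamma_i$ is the set $\{(t,x):d(x,\gamma_i(t))\le\rho\}$. Fix $\rho_0>0$ such that $d(\gamma_i(t),\gamma_j(t))\ge5\rho_0$ for all $t$ and $i\ne j$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{excess}
There are a Lipschitz function $w$, $1$-periodic in time, and constants $a,b>0$ such that the excess
\[
e(\gamma)=\int_s^tL(\tau,\gamma,\dot\gamma)\,d\tau-w(t,\gamma(t))+w(s,\gamma(s))
\]
of a curve $\gamma:[s,t]\to M$ has the following properties.
\begin{itemize}
\item[($i$)] $e(\gamma)\ge a\int_s^td_{\mathcal A}(\tau,\gamma)^2d\tau$, and $e$ vanishes on every arc of every $\gamma_i$.
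\item[($ii$)] If $\gamma$ meets two different $\rho_0$-tubes, then $e(\gamma)\ge b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi\ge d_{\mathcal A}^2$ be smooth, $1$-periodic, and equal to $d_{\mathcal A}^2$ near the curves $\gamma_i$. These curves are also orbits of $L-a\chi$. By hyperbolicity, there is a neighborhood of the Aubry set of $L$ which, for all small $a$, contains no other complete orbit of $L-a\chi$. By (W2), for small $a>0$ the Aubry set of $L-a\chi$ consists of some of the $\gamma_i$. Their mean action is zero, so $c(L-a\chi)=0$. Take $w$ from (W1) for $L-a\chi$. This gives the inequality in ($i$). The excess is additive and non-negative, and it vanishes over a period of $\gamma_i$. So it vanishes on each arc of $\gamma_i$.

A curve as in ($ii$) has an arc, of duration $h$, along which its distance to some $\gamma_i$ goes from $\rho_0$ to $2\rho_0$ while staying between these values. By ($i$), this arc has excess at least $a\rho_0^2h$. Since $L$ is superlinear and $w$ is Lipschitz, the excess is also at least $\int|\dot\gamma|-Ch\ge\rho_0-C'h$. The larger of the two bounds is bounded below by a positive constant.
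\end{proof}

By Lemma \ref{compact}, we can fix $\rho\in(0,\rho_0]$ such that, for every time-periodic solution $U$ of the unforced equation and every $t$, the function $(U-w)(t)$ oscillates by at most $b/4$ on balls of radius $\rho$. In the rest of this section, $C$ denotes constants depending only on $H$, $B$ and $\mu$.

The next lemma is deterministic. It holds for any Lipschitz potential $W$ which, for $t\in[k,k+1]$, is bounded by $2B\eps_k$ and is $B\eps_k$-Lipschitz in $x$. Given integers $m<n$ and a non-empty set $I\subset\{1,\dots,r\}$, put
\[
Z_i(t)=\int_0^tW(\tau,\gamma_i(\tau))\,d\tau,\qquad
\beta_I=\sqrt{S_{m,n}}+\max_{i\in I}\,\osc_{[m,n]}Z_i .
\]
When $I=\{1,\dots,r\}$ we write $\beta$ or $\beta_{m,n}$.

\begin{lemma}\label{small}
Let $m\le s<t\le n$.
\begin{itemize}
\item[($i$)] If $\gamma:[s,t]\to M$ meets only $\rho$-tubes with index in $I$, then
\[
\Big|\int_s^tW(\tau,\gamma)\,d\tau\Big|\le C\beta_I\,(1+e(\gamma)).
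\]
\item[($ii$)] There is a constant $\beta_0>0$ such that, if $\beta\le\beta_0$, then $\|T_{s,t}\varphi-\overline T_{s,t}\varphi\|_\infty\le C\beta$ for all $\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $i(\tau)$ be the index of the last $\rho$-tube met by $\gamma$ up to time $\tau$. Before any tube is met, let it be a fixed element of $I$. By Lemma \ref{excess}, $i(\tau)$ has at most $1+e(\gamma)/b$ jumps. Hence
\[
\Big|\int_s^tW(\tau,\gamma_{i(\tau)}(\tau))\,d\tau\Big|\le\big(2+e(\gamma)/b\big)\beta_I .
\]
Moreover, $d(\gamma(\tau),\gamma_{i(\tau)}(\tau))\le Cd_{\mathcal A}(\tau,\gamma(\tau))$. Indeed, the two distances agree inside the tubes, and $d_{\mathcal A}\ge\rho$ outside. By the Cauchy-Schwarz inequality and Lemma \ref{excess},
\[
\int_s^t|W(\tau,\gamma)-W(\tau,\gamma_{i(\tau)})|\,d\tau\le C\sqrt{S_{m,n}}\,\sqrt{e(\gamma)} .
\]
This proves ($i$).

For $t-s\le1$, part ($ii$) follows from $|W|\le2B\beta$. For $t-s\ge1$, the least excess among curves with given endpoints is bounded by a constant, since we can join $\gamma_1$, follow it, and leave it at the end. By ($i$),
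\[
(1-C\beta)e(\gamma)-C\beta\le e(\gamma)+\int_s^tW(\tau,\gamma)\,d\tau\le(1+C\beta)e(\gamma)+C\beta .
\]
If $C\beta\le1$, minimizing with fixed endpoints gives ($ii$).
\end{proof}

\subsection{Persistence of memory and the periodic limit}

\noindent{\it Proof of ($i$) in Theorem \ref{sharp}.}
For $i=1,2$ let $\varphi_i=w(m)+(b/\rho_0)\,d(\cdot,\gamma_i(m))$. By Lemma \ref{excess}, the function $\overline T_{m,t}\varphi_i-w(t)$ vanishes at $\gamma_i(t)$ and is at least $b$ at $\gamma_j(t)$ for $j\ne i$. Therefore
\begin{equation}\label{memory}
\osc(\overline T_{m,t}\varphi_1-\overline T_{m,t}\varphi_2)\ge2b\qquad\text{for all }t\ge m .
\end{equation}
By Lemma \ref{small}, $D_{m,n}\ge b$ whenever $\beta_{m,n}$ is below a fixed constant. The increments $Z_i(k+1)-Z_i(k)$ are independent and centered, and $Z_i$ varies by at most $B\eps_k$ on $[k,k+1]$. Doob's inequality gives $\EE\beta_{m,n}^2\le CS_{m,n}$, and Markov's inequality concludes. \qed

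\medskip

\noindent{\it Proof of ($ii$) in Theorem \ref{sharp}.}
Each $Z_i(t)$ now converges almost surely as $t\to\infty$. Hence $\beta_{m,\infty}=\sup_n\beta_{m,n}$ tends to zero almost surely as $m\to\infty$. Let $u(t)=T_{0,t}\varphi$. By (W3), $\overline T_{m,t}u(m)$ is asymptotic to a $P$-periodic solution $U_m$. For large $m$, Lemma \ref{small} gives
\[
\limsup_{t\to\infty}\|u(t)-U_m(t)\|_\infty\le C\beta_{m,\infty}.
\]
By periodicity, $(U_m)$ is a Cauchy sequence for the uniform norm. Its limit is the required solution $U_\varphi$.

Now take $\varphi_1,\varphi_2$ as above, with initial time $0$. If $\beta_{m,\infty}\le\beta_0$, then Lemmas \ref{comparison} and \ref{small} give, for $t\ge m$,
\[
\osc(T_{0,t}\varphi_i-\overline T_{0,t}\varphi_i)\le\sum_{k=0}^{m-1}|\xi_k|_1+C\beta_{m,\infty}.
\]
The two terms on the right are independent. For large $m$, with positive probability $\beta_{m,\infty}\le\beta_0$ and the second term is below $b/4$. By Assumption \ref{assN} with $\phi=0$, the first term is below $b/4$ with positive probability. When both events occur, \eqref{memory} shows that $\osc(U_{\varphi_1}-U_{\varphi_2})(t)\ge b$ for all $t$. \qed

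\subsection{Absence of a periodic limit}

\noindent{\it Proof of ($iii$) in Theorem \ref{sharp}.}
Replace $W$ by $W(t,x)-W(t,\gamma_2(t))$. This does not change the normalized solutions, Lemma \ref{small} still applies, and now $Z_2=0$. Let $\Lambda\ge1$ and $\sigma>0$ be constants to be chosen. Since $\eps_n\to0$ and $\sum\eps_n^2=\infty$, a half-line can be cut into infinitely many consecutive blocks $[m,n]$ with $\sigma^2\le S_{m,n}\le2\sigma^2$.

\medskip
\fbox{{\bf Step 1.}} We claim that there is $C_2$, independent of $\Lambda$ and $\sigma$, such that almost surely infinitely many blocks satisfy
\begin{equation}\label{event}
\begin{gathered}
\max_{i\ne1}\,\osc_{[m,n]}Z_i\le C_2\sigma,\qquad \osc_{[m,n]}Z_1\le(C_2+\Lambda)\sigma,\\
Z_1(n)-Z_1(m)\le(C_2-\Lambda)\sigma .
\end{gathered}
\end{equation}
Let $\zeta_k\in\R^{r-1}$ be the vector with components
\[
\int_0^1\big(\xi_k(t,\gamma_i(k+t))-\xi_k(t,\gamma_2(k+t))\big)dt,\qquad i\ne2 .
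\]
The increment of $(Z_i)_{i\neq2}$ on $[k,k+1]$ is $\eps_k\zeta_k$. The vector $\zeta_k$ is bounded and centered, and its law depends only on $k$ modulo $P$. The curves $\gamma_i$ are disjoint, so every non-zero linear form in $\zeta_k$ is a non-zero linear functional of $\xi_k$, continuous for $|\cdot|_1$. By Assumption \ref{assN} it does not vanish almost surely. Hence the covariance matrix $\Sigma_k$ of $\zeta_k$ is invertible.

Let $\theta=\Lambda\sigma/S_{m,n}$, and let $\mathbf e$ be the unit vector of index $1$. For $m\le k<n$, multiply the law of $\xi_k$ by
\[
1-\theta\eps_k\langle\Sigma_k^{-1}\mathbf e,\zeta_k\rangle .
\]
On late blocks this is a probability density. Under the new law, the $\zeta_k$ are independent and bounded, with means $-\theta\eps_k\mathbf e$. So $Z_1$ has a monotone drift of total size $-\Lambda\sigma$, and the other $Z_i$ have no drift. By Doob's inequality, \eqref{event} has probability at least $1/2$ under the new law, for a suitable $C_2$.

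The second moment of the product density is at most $\exp(C\theta^2S_{m,n})\le\exp(C\Lambda^2)$. By the Cauchy-Schwarz inequality, \eqref{event} has probability at least $\frac14\exp(-C\Lambda^2)$ under the original law. The blocks are independent, so the Borel-Cantelli lemma proves the claim. The same claim holds with the roles of $\gamma_1$ and $\gamma_2$ exchanged.

\medskip
\fbox{{\bf Step 2.}} Fix a realization for which both claims hold. Suppose that $\mathcal T_{0,nQ}\varphi\to\psi$, and let $u(t)=T_{0,t}\varphi$. Since $\eps_n\to0$, the function $\overline T_{0,Q}\psi-\psi$ is constant, and the constant is zero by (W3). So $U(t)=\overline T_{0,t}\psi$ is periodic, and
\begin{equation}\label{contra}
\osc(u-U)(t)\to0\qquad\text{as }t\to\infty .
\end{equation}
The function $(U-w)(t,\gamma_i(t))$ is non-increasing and periodic, hence equal to a constant $a_i$. By symmetry we may assume $a_1\ge a_2$.

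Consider a late block satisfying \eqref{event}, and add a constant to $u$ so that $\|u(m)-U(m)\|_\infty\le\sigma$. We have $\sigma\le\beta\le C\Lambda\sigma$ and $\beta_{\{2,\dots,r\}}\le C\sigma$. If $\Lambda\sigma$ is small, Lemma \ref{small} gives $\|u(t)-U(t)\|_\infty\le C\beta$ on $[m,n]$.

Let $\gamma:[m,n]\to M$ be a minimizer for $u(n,\gamma_2(n))$. For $m\le t\le n$,
\begin{equation}\label{dyn}
(u-w)(n,\gamma_2(n))=(u-w)(t,\gamma(t))+e(\gamma|_{[t,n]})+\int_t^nW(\tau,\gamma)\,d\tau .
\end{equation}
Take $t=m$. Since $\osc(U-w)(m)\le C$, Lemma \ref{small} shows that $e(\gamma)\le C$. If $\gamma$ met the $\rho$-tube of $\gamma_1$ at some time $t$, then \eqref{dyn} and the choice of $\rho$ would give
\[
a_2\ge a_1-\frac b4+b-C\beta .
\]
This is impossible when $\Lambda\sigma$ is small.

So Lemma \ref{small} applies to $\gamma$ with $I=\{2,\dots,r\}$, and $\int_m^nW(\tau,\gamma)\,d\tau\ge-C\sigma$. Since $U$ solves the unforced equation, $(U-w)(m,\gamma(m))+e(\gamma)\ge a_2$. Hence \eqref{dyn} yields
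\[
(u-U)(n,\gamma_2(n))\ge-C\sigma .
\]
On the other hand, using $\gamma_1$ as a competitor,
\[
(u-U)(n,\gamma_1(n))\le\sigma+Z_1(n)-Z_1(m)\le(1+C_2-\Lambda)\sigma .
\]
The constants do not depend on $\varphi$, $Q$, $\Lambda$ or $\sigma$. Choose first $\Lambda$ large and then $\sigma$ small. Then $\osc(u-U)(n)\ge\sigma$ at the end of infinitely many blocks, which contradicts \eqref{contra}. \qed

\section{Coupled oscillators with fading noise}\label{sec:kur}

Consider $N$ oscillators governed by
\[
\ddot\theta_i=\Omega_i+\sum_{j=1}^Na_{ij}(t)\sin(\theta_j-\theta_i),
\]
with natural frequencies $\Omega_i\in\R$ and bounded symmetric $C^1$ couplings $a_{ij}$. The constant force $\Omega$ has no potential on $\mathbb T^N$, so we pass to the frame $x=\theta-\Omega t^2/2$. There the Lagrangian is
\begin{equation}\label{Lkur}
L(t,x,v)=\frac12|v|^2+\frac12\sum_{i,j=1}^Na_{ij}(t)\cos\Big(x_j-x_i+(\Omega_j-\Omega_i)\frac{t^2}2\Big).
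\end{equation}
Its Hamiltonian satisfies Assumption \ref{assH} with $q=2$, because the bound on $\partial_tH$ is required only locally in time. We add a random potential $W(t,x)$, prescribed in this frame. At a point of differentiability, $d_xT_{0,t}\varphi$ is the final velocity of the action-minimizing motion which arrives at $x$ at time $t$.

We also consider three identical oscillators with $a_{ij}(t)=a(t)$, where $a$ is smooth, positive and $1$-periodic. After removing the common phase, the configuration space is the flat two-dimensional torus $M=\mathbb T^3/\mathbf S^1$, and
\begin{equation}\label{Lthree}
L(t,x,v)=\frac12|v|^2+\frac{a(t)}2\,\big|e^{\mathrm ix_1}+e^{\mathrm ix_2}+e^{\mathrm ix_3}\big|^2 .
\end{equation}

\begin{theorem}\label{kur}
Let $W$ be given by \eqref{forcing} and \eqref{series} on the relevant torus, with $\eps_n=(1+|n|)^{-\alpha}$ and $\alpha>0$. Then the following hold.
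\begin{itemize}
\item[($i$)] If $\alpha\le1/2$, then for both \eqref{Lkur} and \eqref{Lthree}, almost surely $D_{0,t}\to0$ and
\[
\lim_{t\to\infty}\ \sup_{\varphi,\psi}\|d_xT_{0,t}\varphi-d_xT_{0,t}\psi\|_{L^2}=0 .
\]
For \eqref{Lthree}, almost surely no sequence $\mathcal T_{0,nQ}\varphi$ converges.
\item[($ii$)] If $\alpha>1/2$, then for \eqref{Lthree} almost surely every solution is asymptotic to a $1$-periodic solution of the unforced equation. With positive probability this limit, modulo constants, depends on the initial datum.
\end{itemize}
\end{theorem}

\begin{proof}
For $\alpha\le1/2$, Theorem \ref{main} gives $D_{0,t}\to0$. The total potential has bounded second derivatives in $x$. Perturbing a minimizer linearly on its last unit of time, we see that $u=T_{0,t}\varphi$ and $v=T_{0,t}\psi$ are semiconcave for $t\ge1$, with a uniform constant. Their Laplacians are thus measures which are bounded above and have zero mean, so they have uniformly bounded total mass. Integration by parts gives $\|du-dv\|_{L^2}^2\le C\osc(u-v)\le CD_{0,t}$.

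It remains to check the hypotheses of Theorem \ref{sharp} for \eqref{Lthree}. This Lagrangian is non-negative, and it vanishes exactly at rest in the two states $\pm(0,2\pi/3,4\pi/3)$. So its critical value is zero, and its Aubry set consists of these two rest points. Both are non-degenerate minima of the potential term. The linearized equation therefore splits into scalar equations $\ddot y=k\,a(t)\,y$ with $k>0$. The period map of such an equation has determinant one and both diagonal entries larger than one, so it is hyperbolic. Theorem \ref{sharp} applies with $P=1$.
\end{proof}

This example also shows that some non-degeneracy of the noise is needed in Theorem \ref{main}. Suppose that the noise only perturbs the common coupling $a(t)$, keeping it above a positive constant. Then both rest points keep zero action, the cost of passing from one to the other stays bounded below, and the initial datum is never forgotten.

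\end{document}
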